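# Momentum Makes Low-Rank Coordinate Descent Polynomial-Time on Every Diagonally Constrained SDP

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a global, polynomial-time guarantee for Mixing Method++, a coordinate method with momentum for diagonally constrained semidefinite programs (SDPs). We start from a random point, draw the momentum from a short interval just below one, skip a small random fraction of the updates, and overshoot along the sphere when a normalization is nearly singular. For every cost matrix and every rank $k\ge3$, the method then finds an $\varepsilon$-second-order critical point in $\mathrm{poly}(n,k,1/\varepsilon)$ sweeps. It therefore reaches the SDP value up to $\varepsilon$ and a $1/(k-1)$ fraction of the range of the objective. The method is monotone, uses no Hessian information, and never adds noise to the iterate. The proof shows that large momentum makes the distribution of the iterate almost invariant under each coordinate update, and that no such distribution can have much mass near strict saddles.

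## 1 Introduction

**Background.** For a symmetric matrix $C$, consider the SDP

$$f^\star=\min\{\langle C,X\rangle:\ X\succeq0,\ X_{ii}=1,\ i=1,\dots,n\}.\tag{1}$$

It includes the MaxCut relaxation [12] and the standard relaxations for synchronization and MIMO detection. Large instances are usually solved through the Burer–Monteiro factorization [4],

$$\min_{V\in\mathbb R^{k\times n}} f(V)=\langle C,V^\top V\rangle\quad\text{s.t.}\quad\|v_i\|=1\ \ \forall i.\tag{2}$$

The Mixing Method of Wang, Chang and Kolter [26] minimizes (2) over one column at a time. Kim, Lara Benitez, Toghani, Wolfe, Zhang and Kyrillidis [16] added a momentum parameter $\beta\in[0,1)$. Their algorithm, Mixing Method++, is several times faster in experiments. Their analysis concerns first-order critical points and a neighborhood of the optimum, and they left open whether momentum has a provable benefit.

Neither method is known to approach the value of (1) in polynomial time. The obstacle is saddle points. To our knowledge, all polynomial guarantees for (2) with general $C$ remove this obstacle in one of two ways. Some use the Hessian, through trust-region or Lanczos steps [3, 6, 9, 11, 22]. The others add noise to the iterate [7, 18, 24].

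For first-order methods without added noise, saddle avoidance is known only asymptotically [5, 17, 26]. The distinction matters: randomly initialized gradient descent can need exponential time [10]. While it waits at one saddle, it contracts the directions that it will need at the next.

**This Paper.** We show that momentum close to one removes the obstacle. With the parameter choices of Algorithm 1, Mixing Method++ finds an approximate second-order critical point in polynomially many sweeps, for **every** $C$ and **every** $k\ge3$ (Theorem 4.1). It thus attains the approximation guarantee known for second-order methods [22]. It solves (1) to any accuracy when $k>n$, and at rank slightly above $\sqrt{2n}$ when $C$ is randomly perturbed (Corollary 4.1). The theorem needs no genericity, no strict complementarity, and no lower bound on the normalizing factors, which [16, 26] assume.

The proof does not follow individual trajectories. At $\beta\approx1$, an update is nearly a reflection and nearly preserves volume. An entropy count then shows that the law of the iterate is almost invariant under each update. Near a strict saddle, however, the updates generate a free group that has no almost invariant density.

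Several ingredients are classical. Deriving almost invariance from entropy goes back to the theory of random walks on groups [14], and Liu et al. [19] use it to analyze reversible Markov chains as optimizers. The free group comes from a ping-pong argument, as in Tits [25], and the spectral estimate follows Kesten [15]. We apply these ideas quantitatively to a dissipative, nonlinear algorithm.

Our polynomial has very large degree, and we work in exact real arithmetic. The result does not explain the constant-factor speedups measured in [16] at $\beta=0.8$.

## 2 Background

**Notation.** We assume without loss of generality that $c_{ii}=0$ and $\max_i\sum_j|c_{ij}|\le1$. Then $|f|\le n$. We write $f^{\max}$ for the maximum of $\langle C,X\rangle$ over the feasible set of (1). For $V\in(S^{k-1})^n$, let

$$g_i=-\sum_jc_{ij}v_j,\qquad u_i=g_i/\|g_i\|,\qquad P_i=I-v_iv_i^\top .$$

Note that $\|g_i\|\le1$ and that $g_i$ does not depend on $v_i$. Let $\theta_i\in[0,\pi]$ be the angle between $v_i$ and $u_i$, with $\theta_i=0$ if $g_i=0$. Let $\rho_i=\|P_ig_i\|=\|g_i\|\sin\theta_i$.

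For a map $\Phi$ and a measure $\mu$, the image measure is $\Phi\mu$. We write $\|\mu\|_1$ for the total variation norm and $d(\mu,\mu')=\frac12\|\mu-\mu'\|_1$.

**Second-order Critical Points.** Let $S=C+\mathrm{Diag}(\langle v_i,g_i\rangle)$. The Riemannian gradient of $f$ is $2VS$, and the $i$-th column of $VS$ has norm $\rho_i$. The Riemannian Hessian is twice the form

$$Q_V(x)=\sum_{i,j}S_{ij}\langle x_i,x_j\rangle,\qquad x_i\perp v_i .$$

We call $V$ an *$\varepsilon$-second-order point* if $\|VS\|_F\le\varepsilon$ and $Q_V(x)\ge-\varepsilon\|x\|^2$ for all such $x$.

**Mixing Method++.** The Mixing Method sets $v_i\leftarrow u_i$ for $i=1,\dots,n$ in turn. Mixing Method++ overshoots $u_i$:

$$v_i\leftarrow\texttt{normalize}\big(u_i+\beta(u_i-v_i)\big).\tag{3}$$

This is a spherical form of successive over-relaxation [27]. Similar rules are used for gauge fixing and vector spin glasses [1, 8, 21].

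## 3 Mixing Method++ with Momentum Near One

**Towards a Volume-preserving Update Rule.** At $\beta=0$, rule (3) collapses a sphere to a point. At $\beta=1-\gamma$ and small $\theta_i$, it shrinks volume only by a factor of about $(1-\gamma)^{k-1}$. We take $\gamma$ polynomially small.

When $g_i$ is tiny, $\theta_i$ can be large at almost no cost in $f$. In that case we measure the overshoot along the sphere, as in [21]. Writing $v_i=\cos\theta_i\,u_i+\sin\theta_i\,e$ with $e\perp u_i$ a unit vector, we set

$$v_i\leftarrow\cos(\beta\theta_i)\,u_i-\sin(\beta\theta_i)\,e.\tag{4}$$

If $g_i=0$, the column is left unchanged.

> **Algorithm 1.** Input: $C$, $k$, $N$, $\gamma$, $T$.
>
> 1. Draw $v_1,\dots,v_n$ independently and uniformly from $S^{k-1}$.
> 2. Perform $T$ sweeps. In each sweep, for $i=1,\dots,n$:
>    - With probability $1/N$, skip column $i$.
>    - Otherwise, draw $\beta$ uniformly from $[1-2\gamma,1-\gamma]$. Apply (3) if $\|g_i\|\ge\gamma^4$, and (4) if not.

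**Properties of the Algorithm.** A skip is rule (3) with $\beta=-1$. So whenever the non-degeneracy assumption of [16] holds with constant $\gamma^4$, Algorithm 1 is exactly the cyclic iteration (3) with independent random values of $\beta$. A sweep has the same order of cost as in the Mixing Method.

Almost surely, each new column lies in the span of the old ones. The random choices therefore supply no new direction in which to leave a rank-deficient saddle.

All our results also hold, with the same proofs, for the *geodesic variant*, which always applies (4) with the fixed momentum $\beta=1-\gamma$.

## 4 Convergence Analysis

Throughout, $k\ge3$, $N\ge\max\{n,k,N_0\}$ is an integer, and

$$\gamma=N^{-a},\qquad T=\gamma^{-b},\qquad\eta=N^3\sqrt\gamma .$$

Here $a,b,N_0$ are sufficiently large absolute integers, chosen in this order. The constant $c_0$ below and the constants in $O(\cdot)$ do not depend on them.

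Let $V^t$ be the iterate after $t$ sweeps, and let $\nu$ be the law of $V^t$ for $t$ uniform in $\{0,\dots,T-1\}$. Let $\Phi_{i,\beta}$ be the map that updates column $i$ with momentum $\beta\in[1-2\gamma,1-\gamma]$.

**Observation 4.1.** *Let $\theta=\theta_i\in(0,\pi)$. Both rules send $\cos\theta\,u_i+\sin\theta\,e$ to $\cos\theta'\,u_i-\sin\theta'\,e$ with $0<\theta'\le\beta\theta$. Moreover,*

$$f(V)-f(\Phi_{i,\beta}V)\ge\tfrac13\gamma^2\|g_i\|\theta^2.$$

*Proof.* The first claim is clear for (4). In (3), the vector being normalized is $(1+\beta-\beta\cos\theta)u_i-\beta\sin\theta\,e$. Its norm $w$ satisfies

$$w^2=1+2\beta(1+\beta)(1-\cos\theta)\in[1,1+2\theta^2].$$

Hence $\theta'<\pi/2$ and $\sin\theta'=\beta\sin\theta/w\le\sin(\beta\min\{\theta,\pi/2\})$, which gives $\theta'\le\beta\theta$. The decrease in $f$ is

$$2\|g_i\|(\cos\theta'-\cos\theta)\ge4\|g_i\|\sin(\theta-\tfrac{\gamma\theta}2)\sin\tfrac{\gamma\theta}2\ge4\|g_i\|\sin^2\tfrac{\gamma\theta}2 .\qquad\square$$

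Our first lemma says that a single update barely changes $\nu$.

**Lemma 4.1.** *The law $\nu$ is absolutely continuous. There are $\beta_1,\dots,\beta_n\in[1-2\gamma,1-\gamma]$ such that, for every $i$, the map $\Phi_i=\Phi_{i,\beta_i}$ satisfies*

$$d(\Phi_i\nu,\nu)\le\eta.$$

*In addition, $\nu\big(\|g_i\|\theta_i^2>\gamma^{-4}/T\big)\le\eta$ for every $i$.*

Call an index $i$ *heavy* if $\max_j|c_{ij}|\ge N^{-3}$, and *light* otherwise. Call $V$ *regular* if $\rho_i\le T^{-1/5}$ for all $i$, and

$$\theta_i\le T^{-1/5},\qquad\|g_i\|\ge\gamma^3\qquad\text{for all heavy }i.$$

The next lemma replaces the non-degeneracy assumption of [16, 26].

**Lemma 4.2.** *The set of points that are not regular has $\nu$-measure at most $12n\eta$.*

The last lemma says that almost invariance is impossible near a strict saddle.

**Lemma 4.3.** *There is an absolute constant $c_0$ with the following property. Let $V^\circ$ be regular, and suppose that $Q_{V^\circ}$ has an eigenvalue below $-1/N$. Let $\mu$ be a finite absolutely continuous measure on $(S^{k-1})^n$, supported in a cube of $\mathbb R^{k\times n}$ of side $T^{-1/6}$ that contains $V^\circ$. Then*

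$$\sum_{i\text{ heavy}}\|\Phi_i\mu-\mu\|_1\ge\tfrac1{20}N^{-c_0}\|\mu\|_1 .$$

Together, these lemmas give the main result.

**Theorem 4.1 (Polynomial-time convergence).** *There are absolute constants $a,b,N_0$ such that the following holds for every cost matrix $C$, every $k\ge3$ and every integer $N\ge\max\{n,k,N_0\}$. Run Algorithm 1 with $\gamma=N^{-a}$ and $T=N^{ab}$, and let $t$ be uniform in $\{0,\dots,T-1\}$. With probability at least $1-1/N$, the iterate $V^t$ is a $(1/N)$-second-order point.*

**Corollary 4.1.** *Let $\varepsilon\in(0,1)$ and $k\ge3$. In each case below, the last iterate satisfies the stated bound with probability at least $1-\varepsilon$.*

1. *For every $C$, with $T=\mathrm{poly}(n,k,1/\varepsilon)$,*
$$f(V^T)\le f^\star+\frac{f^{\max}-f^\star}{k-1}+\varepsilon .$$
2. *For every $C$ and $k>n$, with $T=\mathrm{poly}(k,1/\varepsilon)$, we have $f(V^T)\le f^\star+\varepsilon$.*
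3. *Fix $c>0$. Let the entries $c_{ij}$, $i<j$, be independent with densities at most $\phi$, where $\phi\ge1$. If $k(k+1)/2\ge(1+c)n$, then with $T=\mathrm{poly}(n,k,\phi,1/\varepsilon)$ we have $f(V^T)\le f^\star+\varepsilon$.*

For MaxCut, the relaxed cut value is proportional to $f^{\max}-f$. Part 1 and hyperplane rounding [12] therefore give a polynomial-time $0.878\,(1-\frac1{k-1})$-approximation on every graph.

## 5 Polynomial-time convergence

### Proof of Lemma 4.1

Number the $nT$ column steps by $s$. Let $i(s)$ be the column considered at step $s$, and let $\mu_s$ be the law of $V$ before that step. The objective decreases by at most $2n$ in total, so Observation 4.1 gives

$$\sum_s\mathbb E_{\mu_s}\big[\|g_{i(s)}\|\theta_{i(s)}^2\big]\le12n/\gamma^2.\tag{5}$$

Let $q_s=\mathbb E_{\mu_s}\big[\theta_{i(s)}^2\mathbf 1\{\|g_{i(s)}\|\ge\gamma^4\}\big]$. By (5), the average of $q_s$ over $s$ is at most $12/(\gamma^6T)\le\gamma^4$.

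*Jacobians.* In polar coordinates about $u_i$, the map $\Phi_{i,\beta}$ has Jacobian

$$J=(\sin\theta'/\sin\theta)^{k-2}\,|d\theta'/d\theta|.$$

For (4), we have $J\ge\beta^{k-1}$, so $-\log J\le3k\gamma$. For (3), differentiating $\tan\theta'=\beta\sin\theta/(1+\beta-\beta\cos\theta)$ gives

$$J=\beta^{k-1}w^{-k}\,|\cos\theta-\beta(1-\cos\theta)|.$$

If $\theta\le1/2$, the last factor is at least $1-\theta^2$. If $\theta>1/2$, it is the modulus of an affine function of $\beta$ whose slope exceeds $0.1$ in modulus. Its negative logarithm then has mean at most $\log(1/\gamma)+O(1)$ over $\beta$. So for rule (3),

$$\mathbb E_\beta[-\log J]\le3k\gamma+O(k+\log(1/\gamma))\,\theta^2 .$$

*Entropy loss.* Let $K(\mu)\ge0$ be the relative entropy of $\mu$ with respect to the uniform law, so that $K(\mu_0)=0$. Up to null sets, $\Phi_{i,\beta}$ is injective on

$$E=\{\|g_i\|\ge\gamma^4,\ (1+\beta)\cos\theta_i<\beta\}$$

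and on its complement. On $E$ we have $\theta_i>1$, so $\mu_s(E)\le q_s$ for $i=i(s)$.

Change variables on each of the two pieces and use convexity of $K$. This bounds $K(\Phi_{i,\beta}\mu_s)-K(\mu_s)$ by $\mathbb E_{\mu_s}[-\log J]$ plus the binary entropy of $\mu_s(E)$. The latter is at most $2\sqrt{q_s}$. Thus

$$\mathbb E_\beta K(\Phi_{i(s),\beta}\mu_s)-K(\mu_s)\le\ell_s:=3k\gamma+O(k+\log(1/\gamma))\,q_s+2\sqrt{q_s}.$$

In particular, every $K(\mu_s)$ is finite, so $\nu$ is absolutely continuous. The average of $\ell_s$ is at most $4k\gamma$.

*Entropy gain.* Any mixture $\bar\mu=\mathbb E\mu_\omega$ satisfies $\mathbb EK(\mu_\omega)=K(\bar\mu)+\mathbb E\,\mathrm{KL}(\mu_\omega\|\bar\mu)$. The law $\mu_{s+1}$ is a mixture of $\mu_s$ and the laws $\Phi_{i(s),\beta}\mu_s$. Therefore

$$\tfrac1N\mathrm{KL}(\mu_s\|\mu_{s+1})+(1-\tfrac1N)\,\mathbb E_\beta\mathrm{KL}(\Phi_{i(s),\beta}\mu_s\|\mu_{s+1})\le K(\mu_s)-K(\mu_{s+1})+\ell_s .$$

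The right sides sum to at most $4k\gamma nT$.

For $i\le n$, let $\nu_i$ be the average over sweeps of the law just before column $i$ is considered. Let $\nu_{n+1}$ be the average law at the end of a sweep. Note that $\nu_1=\nu$. Pinsker's inequality and convexity give

$$d(\nu_i,\nu_{i+1})\le\eta_0,\qquad\mathbb E_\beta\,d(\Phi_{i,\beta}\nu_i,\nu_{i+1})\le\eta_0,\qquad\eta_0=\sqrt{2N^3\gamma}.$$

Choose $\beta_i$ for which the second distance is at most $\eta_0$. Since $d(\nu_j,\nu)\le n\eta_0$ for all $j$, we get $d(\Phi_i\nu,\nu)\le(2n+1)\eta_0\le\eta$.

Finally, (5) and Markov's inequality give $\nu_i(\|g_i\|\theta_i^2>\gamma^{-4}/T)\le12n\gamma^2$. The same event has $\nu$-measure at most $12n\gamma^2+n\eta_0\le\eta$. $\square$

### Proof of Lemma 4.2

Outside a set of measure $n\eta$, we have $\|g_i\|\theta_i^2\le\gamma^{-4}/T$ for all $i$. This implies $\rho_i\le r:=\gamma^{-2}T^{-1/2}\le T^{-1/5}$.

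Fix a heavy $i$, and choose $j$ with $|c_{ij}|\ge N^{-3}$. Then $j$ is heavy too. Almost surely $g_i,g_j\ne0$ and $\theta_i,\theta_j\in(0,\pi)$.

*The angle is small.* If $\|g_i\|\ge\gamma^4$, then $\theta_i^2\le\gamma^{-8}/T$, which suffices. Suppose instead that $\|g_i\|<\gamma^4$, so that $\Phi_i$ applies (4). By Lemma 4.1, outside a further set of measure $2\eta+3\eta$, the bound $\rho_j\le r$ also holds at $\Phi_iV$ and $\Phi_i^2V$.

The $i$-th columns of $V,\Phi_iV,\Phi_i^2V$ lie on a unit circle at angles $\theta_i,-\beta_i\theta_i,\beta_i^2\theta_i$. They form a triangle with sides at least $2\gamma\theta_i/\pi$. Each altitude is half the product of two sides. Hence every line is at distance at least $\gamma^2\theta_i^2/\pi^2$ from some vertex.

When only $v_i$ varies, $\rho_j$ equals $|c_{ij}|$ times the distance from $v_i$ to a fixed line. Thus $\theta_i^2\le\pi^2N^3\gamma^{-2}r\le T^{-2/5}$.

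*The normalizing factor is not small.* Since $k\ge3$, there is a unit vector $z$ orthogonal to both $\sum_{l\ne i,j}c_{il}v_l$ and $\sum_{l\ne i,j}c_{jl}v_l$. Choose it as a measurable function of the columns other than $i$ and $j$. Then

$$\langle z,g_i\rangle=-c_{ij}\langle z,v_j\rangle,\qquad\langle z,g_j\rangle=-c_{ij}\langle z,v_i\rangle.$$

Let $\mathcal B_i=\{0<\theta_i\le1,\ |\langle z,v_i\rangle|<\frac\gamma2|\langle z,u_i\rangle|\}$. Along a forward orbit of $\Phi_i$, the vectors $z$ and $u_i$ are fixed, and $e$ only changes sign. Since $\cos1>1/2$, a visit to $\mathcal B_i$ requires

$$\tan\theta_i\cdot|\langle z,e\rangle|/|\langle z,u_i\rangle|\in(1-\gamma,1+\gamma).$$

Once $\theta_i\le1$, each update multiplies $\tan\theta_i$ by at most $1-\gamma$. So the number $Z(V)$ of visits of the forward orbit of $V$ to $\mathcal B_i$ is at most $3$. The indicator of $\mathcal B_i$ equals $Z-Z\circ\Phi_i$, and hence $\nu(\mathcal B_i)\le3\eta$. The same holds for the analogous set $\mathcal B_j$.

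Outside these two sets, and when $\theta_i,\theta_j\le1$,

$$\|g_i\||\langle z,v_i\rangle|\ge\tfrac\gamma2|c_{ij}||\langle z,v_j\rangle|,\qquad\|g_j\||\langle z,v_j\rangle|\ge\tfrac\gamma2|c_{ij}||\langle z,v_i\rangle| .$$

Both inner products are almost surely nonzero, because $\nu$ is absolutely continuous. Multiplying the inequalities gives $\|g_i\|\ge\|g_i\|\|g_j\|\ge\gamma^2N^{-6}/4\ge\gamma^3$.

In total we have discarded measure at most $n\eta+5n\eta+6n\eta$. $\square$

### Proof of Theorem 4.1

Let $\nu'$ be the restriction of $\nu$ to regular points. Lemmas 4.1 and 4.2 give $\|\Phi_i\nu'-\nu'\|_1\le26n\eta$.

Partition $\mathbb R^{k\times n}$ into cubes of side $T^{-1/6}$ using a uniformly shifted grid. For heavy $i$, the map $\Phi_i$ moves a regular point by at most $2T^{-1/5}$. It therefore changes the point's cube with probability at most $2\sqrt k\,T^{-1/30}$ over the shift. So we can fix a shift such that, for every heavy $i$, the points that change cube have $\nu'$-measure at most $\eta$.

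Write $\nu'_{\mathcal C}$ for the restriction of $\nu'$ to a cube $\mathcal C$. For heavy $i$,

$$\sum_{\mathcal C}\|\Phi_i\nu'_{\mathcal C}-\nu'_{\mathcal C}\|_1\le\|\Phi_i\nu'-\nu'\|_1+2\eta\le28n\eta .$$

Call a cube bad if it contains a regular point $V$ at which $Q_V$ has an eigenvalue below $-1/N$. By Lemma 4.3, the bad cubes have total $\nu'$-measure at most $560N^{c_0}n^2\eta$.

Every regular point outside the bad cubes is a $(1/N)$-second-order point. The failure probability is thus at most $600N^{c_0+5}\sqrt\gamma$. This is at most $1/N$ when $a\ge2c_0+14$. $\square$

## 6 No almost invariant measure near a saddle

We first prove a statement about perturbations of linear over-relaxation. For a map $F$ and a linear map $A$, write $F\approx_\delta A$ if $F-A$ is $\delta$-Lipschitz. We use two elementary facts.

- **Inverses.** If $F\approx_\delta A$ and $\delta\|A^{-1}\|\le1/2$, then $F$ is a bi-Lipschitz bijection and $F^{-1}\approx_{2\delta\|A^{-1}\|^2}A^{-1}$.
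- **Compositions.** Let $F_s\approx_\delta A_s$ for $s=1,\dots,\ell$. Suppose that all products of consecutive $A_s$ have norm at most $L\ge1$, and that $\ell L\delta\le1/2$. Then $F_\ell\circ\dots\circ F_1\approx_{2\ell L^2\delta}A_\ell\cdots A_1$.

The first follows from the contraction principle, and the second by telescoping.

**Proposition 6.1.** *There are absolute constants $c_0,b_0$ such that the following holds when $a$ and $N_0$ are large. Let $\mathcal E$ be an orthogonal sum of $n'\le N$ blocks of dimension $k-1$, with orthogonal projections $E_j$. Let $H$ be symmetric, with*

$$E_jHE_j=E_j,\qquad\|H\|\le2\gamma^{-3},\qquad\lambda_{\min}(H)\le-1/(2N).$$

*Let $A_j=I-(1+\beta_j)E_jH$ with $\beta_j\in[1-2\gamma,1-\gamma]$, and let $F_j\approx_\delta A_j$ with $\delta=\gamma^{b_0}$. Then every absolutely continuous probability measure $\mu$ on $\mathcal E$ satisfies*

$$\max_jd(F_j\mu,\mu)\ge N^{-c_0}/40.$$

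### Proof of Proposition 6.1

**Step 1: a short product of reflections.** The maps $R_j=I-2E_jH$ satisfy $R_j^2=I$ and $R_j^\top HR_j=H$. Let $W=R_{j_1}\cdots R_{j_\tau}$ be a shortest product, possibly empty, such that

$$\|E_iHWE_l\|\ge2\quad\text{for some }i,l.$$

Such a product exists, and $\tau\le N^3$. Indeed, the average of $HW$ over all products of length $s$ is $H(I-2H/n')^s$. Its norm is at least $(1+N^{-2})^s/(2N)$, which exceeds $2N$ at $s=N^3$. A matrix of norm above $2N$ has a block of norm at least $2$.

Suppose that $\tau\ge1$. By minimality, every product $W'$ of length less than $\tau$ has $\|HW'\|\le2N$. In particular $\|H\|\le2N$. Since $R_jW'=W'-2E_jHW'$, every product of length at most $\tau$ has norm at most $1+4N\tau\le5N^4$.

Set $M=5N^4$ if $\tau\ge1$, and $M=2\gamma^{-3}$ if $\tau=0$. In both cases $M\le2\gamma^{-3}$, and $M$ bounds $N$, $\tau$, $\|H\|$ and $\|W^{\pm1}\|$.

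Let $m=N^{c_0}$, and let $\widetilde W=F_{j_1}\circ\dots\circ F_{j_\tau}$. Define two linear maps and their nonlinear counterparts:

$$G=A_iWA_lW^{-1},\qquad B=A_i^{2m},$$

$$\widetilde G=F_i\circ\widetilde W\circ F_l\circ\widetilde W^{-1},\qquad\widetilde B=F_i^{2m}.$$

Put $\beta=\beta_i$ and $\beta'=\beta_l$. The map $\Pi=E_iH$ is a projection. Hence $B=I-\chi\Pi$, where $\chi=1-\beta^{2m}\in[m\gamma,1/2]$ for large $a$.

If $\tau\ge1$, then $F_j\approx_{\delta+4N\gamma}R_j$. The two facts above therefore give $\widetilde G^{\pm1}\approx_{\delta'}G^{\pm1}$ and $\widetilde B^{\pm1}\approx_{\delta'}B^{\pm1}$, with

$$\delta'=M^{O(1)}\big(m\delta+\gamma\,\mathbf 1\{\tau\ge1\}\big).$$

Given any absolute constant $c_1$, we can now choose $c_0\ge6$ and $b_0$ so that

$$\delta'\le\chi M^{-c_1}.\tag{6}$$

Here $b_0$ controls the first term of $\delta'$. The constant $c_0$ controls the second, which occurs only when $M=5N^4$. Step 3 fixes $c_1$, independently of $c_0$ and $b_0$.

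**Step 2: expanding subspaces.** Write $[x,y]=\langle x,Hy\rangle$. Take a singular value decomposition of $E_iHWE_l$, with singular values $\sigma_1\ge\dots\ge\sigma_{k-1}$. Thus $2\le\sigma_1\le M^2$. Let $p_\alpha$ be the left singular vectors, and let $q_\alpha$ be the images under $W$ of the right singular vectors. Then

$$[p_\alpha,p_\alpha]=[q_\alpha,q_\alpha]=1,\qquad[p_\alpha,q_\alpha]=\sigma_\alpha,$$

and vectors with different indices are orthogonal for $[\cdot,\cdot]$. With $\omega=1+\beta$ and $\omega'=1+\beta'$,

$$A_ix=x-\omega\sum_\alpha[p_\alpha,x]p_\alpha,\qquad WA_lW^{-1}x=x-\omega'\sum_\alpha[q_\alpha,x]q_\alpha .$$

So $G$ acts on the coefficients of a combination of $p_\alpha,q_\alpha$ by

$$G_\alpha=\begin{pmatrix}\omega\omega'\sigma_\alpha^2-\beta&\beta'\omega\sigma_\alpha\\-\omega'\sigma_\alpha&-\beta'\end{pmatrix}.$$

This matrix has determinant $\beta\beta'$. Its eigenvalues obey a version of Young's relation [27]:

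$$(\lambda+\beta)(\lambda+\beta')=\omega\omega'\sigma_\alpha^2\lambda.\tag{7}$$

Let $\lambda_\alpha$ be its spectral radius. The trace shows that $\lambda_1>6$.

Put $\kappa=1/(2N)$. The $N$ intervals $\big(2(1+\kappa)^{2j},2(1+\kappa)^{2j+2}\big)$, $0\le j<N$, lie below $6$, and one of them contains no $\lambda_\alpha$. Let $\Lambda$ be its geometric midpoint. Call $\alpha$ *large* if $\lambda_\alpha\ge\Lambda(1+\kappa)$. The index $1$ is large. Every index that is not large has $\lambda_\alpha\le\Lambda/(1+\kappa)$.

For large $\alpha$, the eigenvalues are $\lambda^+=\lambda_\alpha$ and $\lambda^-=\beta\beta'/\lambda_\alpha$, because the trace exceeds $-2$. The eigenvectors are

$$e_\alpha^\pm=(\lambda^\pm+\beta')p_\alpha-\omega'\sigma_\alpha q_\alpha .$$

Relation (7) gives $\sigma_\alpha^2\ge(\lambda_\alpha+1)^2/(4\lambda_\alpha)\ge9/8$. So the Gram matrix of $p_\alpha,q_\alpha$ for $[\cdot,\cdot]$ has determinant at most $-1/8$.

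Let $X^\pm$ be the span of the $e^\pm_\alpha$ over large $\alpha$. Let $Y$ be the orthogonal complement of $X^++X^-$ for $[\cdot,\cdot]$. Then $\mathcal E=X^+\oplus X^-\oplus Y$ is a $G$-invariant splitting. The vectors $e_\alpha^\pm$ and their coordinate functionals have norm at most $M^{O(1)}$.

For $x\in Y$, the vector $(G-I)x$ is a combination of those $p_\alpha,q_\alpha$ whose index is not large, with coefficients at most $M^{O(1)}\|x\|$. For these indices, triangularization gives

$$\|G_\alpha^s\|\le M^{O(1)}(s+1)\big(\Lambda/(1+\kappa)\big)^s\le M^{O(1)}\Lambda^s.$$

Summing the increments $G^j(G-I)x$ gives $\|G^sx\|\le M^{O(1)}\Lambda^s\|x\|$. This bound also holds on $X^-$, and hence on $X^-\oplus Y$.

We can therefore define two seminorms. Let $|x|_+$ be the Euclidean norm of the coordinates of $x$ along the $e^+_\alpha$. Let $|x|'_+=\sup_{s\ge0}\Lambda^{-s}\|G^sx'\|$, where $x'$ is the component of $x$ in $X^-\oplus Y$. Then

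$$|Gx|_+\ge\Lambda(1+\kappa)|x|_+,\qquad|Gx|'_+\le\Lambda|x|'_+ .\tag{8}$$

Define $|\cdot|_-$ and $|\cdot|'_-$ in the same way for $G^{-1}$, exchanging $X^+$ with $X^-$ and replacing $\Lambda$ by $\Lambda/(\beta\beta')$. They satisfy the analogue of (8). For some $L=M^{O(1)}$ with $L\ge N$,

$$\|x\|/L\le|x|_\pm+|x|'_\pm\le L\|x\|,\qquad\|B^{\pm1}\|\le L.$$

Next we show that $B$ tilts both subspaces. For large $\alpha$, we have $e_\alpha^+-e_\alpha^-=(\lambda^+-\lambda^-)p_\alpha$. Using (7),

$$\Pi e_\alpha^+=h(e_\alpha^+-e_\alpha^-),\qquad\Pi e_\alpha^-=(h-1)(e_\alpha^+-e_\alpha^-),$$

where

$$h=\frac{\beta(\lambda_\alpha+\beta')(\lambda_\alpha-1)}{\omega(\lambda_\alpha^2-\beta\beta')}=\frac12+O(\gamma).$$

Recall that $B=I-\chi\Pi$, so $B^{-1}=I+\frac{\chi}{1-\chi}\Pi$. In the basis $e_\alpha^+,e_\alpha^-$, all four entries of each of these matrices have modulus at least $\chi/3$. Thus, for $B'\in\{B,B^{-1}\}$,

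$$\min\{|B'x|_+,|B'x|_-\}\ge\tfrac\chi3|x|_\pm\qquad\text{for }x\in X^\pm.\tag{9}$$

**Step 3: ping-pong.** Define cones $\mathcal K_\pm(r)=\{x:|x|'_\pm\le r|x|_\pm\}$, and put $R=100L^3/\chi$. We call $\mathcal K_\pm(R)$ *wide* and $\mathcal K_\pm(1/R)$ *narrow*. Choose $c_1$ in (6) so that $\delta'\le\kappa/(8L^2R)$.

We track the difference $x$ of two points under the nonlinear maps. Suppose that $x\in\mathcal K_+(r)$ with $1/R\le r\le R$. After applying $\widetilde G$, the difference is $Gx+\xi$ with $\|\xi\|\le\delta'\|x\|$. Hence

$$|\xi|_++|\xi|'_+\le\delta'L^2(1+r)|x|_+\le\tfrac\kappa4\min\{1,r\}\,|x|_+ .$$

By (8), the new difference lies in $\mathcal K_+(r/(1+\kappa/3))$, and its seminorm $|\cdot|_+$ has at least doubled.

Let $\Psi_1=\widetilde G^{N^2}$. Since $(1+\kappa/3)^{N^2}\ge R^2$ for large $N$, and the same argument applies to $\widetilde G^{-1}$, we obtain:

> **(A)** $\Psi_1^{\pm1}$ sends differences in the wide cone of sign $\pm$ into the narrow cone of that sign. It multiplies $|\cdot|_\pm$ by at least $2^{N^2}$.

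Now let $x$ lie in the narrow cone of sign $\pm$, scaled so that $|x|_\pm=1$. Its component outside $X^\pm$ has norm at most $1/R$, and $\|x\|\le2L$. Let $\hat x$ be the difference after applying $\widetilde B$ or $\widetilde B^{-1}$. By (9),

$$\min\{|\hat x|_+,|\hat x|_-\}\ge\chi/3-L^2/R-2\delta'L^2\ge\chi/4.$$

Both $|\hat x|'_+$ and $|\hat x|'_-$ are at most $L\|\hat x\|\le4L^3$. This gives:

> **(B)** $\widetilde B$ and $\widetilde B^{-1}$ send differences in either narrow cone into both wide cones. Each of the new seminorms $|\cdot|_+$ and $|\cdot|_-$ is at least $\chi/4$ times the seminorm of the starting cone.

Let $\Psi_2=\widetilde B\circ\Psi_1\circ\widetilde B^{-1}$, and let $\Psi$ be a reduced word of length $r\ge1$ in $\Psi_1^{\pm1},\Psi_2^{\pm1}$. After cancelling adjacent factors $\widetilde B^{-1}\widetilde B$, it has $r$ factors $\Psi_1^{\pm1}$. Two consecutive ones either are adjacent and have the same sign, or are separated by exactly one factor $\widetilde B^{\pm1}$. There is at most one further factor $\widetilde B^{\pm1}$ at each end.

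Let $\pm$ be the sign of the first factor $\Psi_1^{\pm1}$ to be applied. If $x-y$ is parallel to $e_1^\pm$, then (A) and (B) apply at every factor. So

$$\|\Psi(x)-\Psi(y)\|\ge L^{-2}\,2^{N^2r}(\chi/4)^{r+1}\|x-y\|\ge8^r\|x-y\|.$$

Fix a ball $D\subset\mathcal E$. Every line parallel to $e_1^\pm$ meets $D\cap\Psi^{-1}D$ in a set of diameter at most $8^{-r}\operatorname{diam}D$. By Fubini's theorem,

$$\operatorname{vol}(D\cap\Psi^{-1}D)\le C_D\,8^{-r},\tag{10}$$

where $C_D$ does not depend on $\Psi$. Enlarging $C_D$ covers $r=0$ as well.

**Step 4: a spectral gap.** Each of the four generators $\Psi_1^{\pm1},\Psi_2^{\pm1}$ is a composition of at most $4m+N^2(2\tau+2)\le5m$ maps $F_j^{\pm1}$. Since $|\det A_j|=\beta_j^{k-1}$, the logarithm of the Jacobian of $F_j$ is at most $4N\gamma$ in modulus almost everywhere. For large $a$, every generator therefore has Jacobian in $[1/2,2]$.

Define unitary operators on $L^2(\mathcal E)$ by $U_\Psi\varphi=(\varphi\circ\Psi)\sqrt{\operatorname{Jac}\Psi}$. Let $\mathcal P$ be the average of $U_\Psi$ over the four generators. It is self-adjoint. By (10), a word of reduced length $r$ satisfies

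$$\langle\mathbf 1_D,U_\Psi\mathbf 1_D\rangle\le C_D\,2^{r/2}8^{-r}\le C_D2^{-r}.$$

Appending a random generator increases the reduced length by one with probability at least $3/4$, and otherwise decreases it by one. It therefore multiplies $\mathbb E\,2^{-r}$ by at most $\frac34\cdot\frac12+\frac14\cdot2=\frac78$. Thus every bounded, compactly supported $\varphi$ satisfies

$$\langle\varphi,\mathcal P^{2s}\varphi\rangle\le C_\varphi(7/8)^{2s}\quad\text{for all }s.$$

The spectral measure of each such $\varphi$ is supported in $[-7/8,7/8]$. These functions are dense, so $\|\mathcal P\|\le7/8$.

Finally, let $\varphi$ be the square root of the density of $\mu$. Then $U_\Psi\varphi$ is the square root of the density of $\Psi^{-1}\mu$, and so

$$\langle\varphi,U_\Psi\varphi\rangle\ge1-d(\Psi^{-1}\mu,\mu).$$

Hence some generator moves $\mu$ by at least $1/8$. The quantity $d(F\mu,\mu)$ is unchanged by inverting $F$ and is subadditive under composition. So some $F_j$ moves $\mu$ by at least $1/(40m)$. $\square$

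### Proof of Lemma 4.3

For heavy $i$, let $y_i=\|g_i(V^\circ)\|\in[\gamma^3,1]$, and let $P_i^\circ$ be the projection onto $(v_i^\circ)^\perp$. Let $\mathcal E$ be the orthogonal sum of these subspaces over heavy $i$. Define $H$ on $\mathcal E$ by the blocks

$$H_{ii}=I,\qquad H_{ij}=c_{ij}P_i^\circ P_j^\circ/\sqrt{y_iy_j}\quad(i\ne j).$$

Then $\|H\|\le2\gamma^{-3}$.

Take a unit tangent vector $x$ with $Q_{V^\circ}(x)<-1/N$. Deleting all terms with a light index changes this value by at most $2N^{-2}$. Replacing $S_{ii}=y_i\cos\theta_i$ by $y_i$ changes it by at most $T^{-2/5}$. The result is the form of $H$ at the vector $(\sqrt{y_i}\,x_i)_{i\text{ heavy}}$, which has norm at most $1$. Hence $\lambda_{\min}(H)\le-1/(2N)$.

Fix the light columns at any values that occur in the cube. Use $x_i=\sqrt{y_i}\,P_i^\circ v_i$ as coordinates for the heavy columns near $V^\circ$. The corresponding slice of the cube lies in the ball $\mathcal D=\{\|x\|\le NT^{-1/6}\}$. On this ball, every heavy $i$ has $\|g_i\|\ge\gamma^3/2$ and $\theta_i\le\gamma^{-O(1)}T^{-1/6}$. In particular, the algorithm uses a single rule there.

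Both rules are smooth functions of $(u_i,v_i)$ near $u_i=v_i$, with bounded first and second derivatives. At $u_i=v_i$, their differential is $(1+\beta_i)\,du_i-\beta_i\,dv_i$. Also,

$$du_i=-\frac{I-u_iu_i^\top}{\|g_i\|}\sum_jc_{ij}\,dv_j .$$

So throughout $\mathcal D$, the derivative of $\Phi_i$ in our coordinates is within $\gamma^{-O(1)}T^{-1/6}$ of $A_i=I-(1+\beta_i)E_iH$. For large $b$, this error is at most $\gamma^{b_0}$.

Let $\pi_{\mathcal D}$ be the nearest-point projection onto $\mathcal D$, and set $F_i=A_i+(\Phi_i-A_i)\circ\pi_{\mathcal D}$. Then $F_i=\Phi_i$ on $\mathcal D$, and $F_i\approx_{\gamma^{b_0}}A_i$ on $\mathcal E$.

Proposition 6.1 now proves the lemma for almost every slice of $\mu$. The heavy updates do not move the light columns, so integrating over those columns completes the proof. $\square$

## 7 Convergence to the SDP value

The passage from second-order points to the SDP value is known [2, 3, 6, 22, 23]. We include short proofs in our normalization.

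### Proof of Corollary 4.1

Since $f$ never increases, it suffices to bound $f(V)$ at a $(1/N)$-second-order point $V$. Let $X=V^\top V$, and let $X^\star$ solve (1). Every feasible $X'$ satisfies

$$\langle S,X'\rangle=\langle C,X'\rangle-f(V).\tag{11}$$

*Part 1.* We follow [22]. Write $X^\star_{ij}=\langle w_i,w_j\rangle$ with $w_i\in\mathbb R^n$. Let $\Gamma$ be a standard Gaussian $k\times n$ matrix, and put $x_i=P_i\Gamma w_i$. Then $\mathbb E\langle x_i,x_j\rangle=X_{ij}^\star(k-2+X_{ij}^2)$. Averaging the inequality $Q_V(x)\ge-\|x\|^2/N$ gives

$$(k-2)\langle S,X^\star\rangle+\langle S,X^\star\odot X\odot X\rangle\ge-n(k-1)/N.$$

The entrywise product $X^\star\odot X\odot X$ is feasible. So (11) yields

$$f(V)\le f^\star+\frac{f^{\max}-f^\star}{k-1}+\frac nN.$$

Take $N\ge n/\varepsilon$.

*Part 2.* Suppose that a unit vector $z$ has $\|V^\top z\|\le r$. Test $Q_V$ on $x_i=\xi_iP_iz$, where $\xi\in\mathbb R^n$ is a unit vector. Since $|\langle P_iz,P_jz\rangle-1|\le3r^2$, we get $S\succeq-(1/N+6r^2)I$. By (11),

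$$f(V)-f^\star\le n(1/N+6r^2).\tag{12}$$

If $k>n$, we may take $r=0$.

*Part 3.* We may assume $k\le n$. Let $s=(\varepsilon/(72n^2\phi))^{1+1/c}$. Suppose first that, for every diagonal $D$ with $\|D\|\le1$, the matrix $C+D$ has fewer than $k$ eigenvalues in $(-s,s)$.

If $V$ has rank below $k$, then (12) holds with $r=0$. Otherwise, some unit $z$ satisfies $s\|V^\top z\|\le\|SV^\top z\|\le1/N$, and (12) holds with $r=1/(Ns)$. A polynomially large $N$ then gives the claim. It remains to show that the supposition fails with probability at most $\varepsilon/2$.

If it fails, round $D$ toward zero to a matrix $D'$ with entries in $s\mathbb Z$, and put $A=C+D'$. Then $\|Ax\|\le2s\|x\|$ on some $k$-dimensional subspace. By choosing a maximal minor, we find a basis matrix $Z\in\mathbb R^{n\times k}$ of this subspace with entries in $[-1,1]$ whose rows in some set $I$ form the identity. The columns of $AZ$ have norm at most $2s\sqrt n$.

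Fix $I$ and the entries of $D'$ outside $I$. There are at most $n^k(3/s)^{n-k}$ choices. Condition on the entries of $C$ outside $I\times I$.

Fix a matrix $Z'$ of the same form such that the columns of $AZ'$, restricted to rows outside $I$, have norm at most $2s\sqrt n$. This requirement involves only the fixed data. If no such $Z'$ exists, failure is impossible for this choice. On the failure event, every entry of

$$Z'^\top AZ'=Z'^\top AZ+(AZ')^\top(Z'-Z)$$

is at most $6sn$ in modulus. For $i<j$ in $I$, the corresponding entry equals $c_{ij}$ plus a fixed number. So the conditional probability is at most $(12sn\phi)^{k(k-1)/2}$.

With $q=k(k+1)/2\ge(1+c)n$, the union bound is at most $(36n^2\phi)^qs^{q-n}\le(\varepsilon/2)^q$. $\square$

## 8 Conclusion and Future Directions

With momentum near one, low-rank coordinate descent has a worst-case polynomial guarantee of a kind that previously required Hessian steps or added noise. Momentum enters the proof through volume. The entropy lost per step is of order $k(1-\beta)$, so the argument gives nothing for the Mixing Method. We have not proved a lower bound for that method.

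Three questions remain. The first is the true degree of the polynomial. The second is whether the random skips can be removed. They are what makes the law almost invariant under each column update separately. The third is whether the theorem holds at rank two, where the proof of Lemma 4.2 does not apply. It would also be useful to know whether the accelerated first-order rates available for perturbed or restarted momentum methods [13, 20] can be combined with this way of leaving saddles.
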